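# Travelling Light: Synthetic Likelihood with Summaries of Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy tails are a common reason for a likelihood to be intractable, and summary statistics often inherit them. Bayesian Synthetic Likelihood (BSL) then estimates a covariance matrix that does not exist, yet the sampler still runs. We determine what it samples from as simulations accumulate. With no assumption on the tails, we show that the synthetic likelihood discards the observed summaries in all directions of infinite variance and replaces them with a factor that does not depend on the data. For power-law tails this factor is an explicit power of the number of simulations, and it drives the posterior to the lightest tails in the model. We then treat the $\alpha$-stable stochastic volatility model with which Levi and Craiu illustrate their recycling sampler, ABSL. For every data set, both BSL and ABSL collapse onto the Gaussian value $\alpha=2$. We find the joint limit law of all four parameters, under which $2-\alpha$ is log-uniform.

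## 1 Introduction

Many models in current use can be simulated although their likelihood cannot be evaluated. The synthetic likelihood of Wood (2010) handles them by treating a summary statistic $s=S(\mathbf y)\in\mathbb R^d$ as Gaussian. Given a prior $p(\theta)$ and an observed summary $s_0$, its Bayesian version (Price et al., 2018) aims at

$$\pi(\theta\mid s_0)\propto p(\theta)\,\mathcal N(s_0;E_\theta s,\operatorname{Var}_\theta s). \tag{1}$$

BSL estimates the two moments from $m$ fresh simulations at each proposed parameter. The Approximated BSL (ABSL) of Levi and Craiu (2019) avoids this expense by reusing the nearest past simulations, whose number grows as the chain runs.

Both methods rest on the expectation that more simulations bring the sampler closer to (1). Price et al. (2018) find empirically that the posterior is insensitive to $m$. Frazier et al. (2023) prove a large-sample error bound of order $1/m$ for sub-Gaussian summaries. The theory of Levi and Craiu assumes bounded fourth moments.

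However, the last simulation study of Levi and Craiu, and their analysis of Dow Jones returns, use a model with $\alpha$-stable errors. Two of its summaries have infinite mean for every $\alpha<2$, so (1) is undefined. We ask what BSL and ABSL converge to in such a situation.

The Gaussian synthetic likelihood is known to perform poorly with heavy tails. Robust covariance estimates (Wood, 2010), semiparametric estimates (An et al., 2020) and transformations (Priddle and Drovandi, 2020) have been proposed in response. To our knowledge, the limit of the unmodified posterior has not been identified. The closest probabilistic results are the stable limit laws for sample covariances of Davis and Resnick (1986) and Meerschaert and Scheffler (1999). These do not settle the question. The BSL target is an expectation involving an inverse determinant, and in the volatility model its mass moves to a boundary where the tail constants vanish.

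Section 2 recalls the two samplers. Section 3 describes the general phenomenon and Section 4 the volatility model. Precise statements and proofs are in Section 5, and Section 6 concludes.

## 2 BSL and Approximated BSL

Let $P_\theta$ be the law of $s$. From simulations $s_1,\dots,s_m$ with sample mean $\hat\mu$ and sample covariance $\hat\Sigma$, form

$$\hat h_m=\mathcal N(s_0;\hat\mu,\hat\Sigma)\,\mathbf 1\{\det\hat\Sigma\ge\epsilon_m\}. \tag{2}$$

*Remark 1:* Some convention is needed when $\hat\Sigma$ is singular, which has positive probability if a summary is discrete. We allow any cutoff with $\epsilon_m\to0$ and $\log\epsilon_m=o(m)$, such as $e^{-\sqrt m}$. It is active with exponentially small probability (Lemma 5.5). We use the divisor $m$ in $\hat\Sigma$, and the divisor $m-1$ gives the same limits.

BSL-MCMC draws $s_1,\dots,s_m$ independently from $P_\theta$ at each proposal. It is a pseudo-marginal chain (Andrieu and Roberts, 2009; Price et al., 2018) with target

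$$\pi_m(\theta)\propto p(\theta)h_m(\theta),\qquad h_m(\theta)=E_\theta\hat h_m .$$

ABSL keeps a history of independent pairs $(\zeta_j,s_j)$, with $\zeta_j\sim q$ and $s_j\sim P_{\zeta_j}$. When the history has size $N$, its estimate $\hat h^{(N)}(\theta)$ is (2) computed from the $K=\lfloor\sqrt N\rfloor$ pairs whose $\zeta_j$ are nearest to $\theta$, with ties broken by index. The chain draws $\zeta^*\sim q$ independently of the history and moves from $\theta=\theta^{(N-1)}$ to $\theta^{(N)}=\zeta^*$ with probability

$$\min\left(1,\frac{p(\zeta^*)\,\hat h^{(N)}(\zeta^*)\,q(\theta)}{p(\theta)\,\hat h^{(N)}(\theta)\,q(\zeta^*)}\right).$$

The move is accepted if the denominator is zero. This is the uniform-weight sampler of Levi and Craiu, with a fixed proposal and one simulation per stored parameter.

## 3 Summaries with Infinite Variance

The vectors $v$ with $E_\theta(v^Ts)^2<\infty$ form a linear space. After a linear change of coordinates we can therefore write $s=(B,H)$, where $B$ has finite variance and no nonzero linear combination of $H$ does. Such a change only multiplies the likelihood and the cutoff by constants.

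Let $b_0$ be the observed value of $B$, and let $\mu_\theta,\Sigma_\theta$ be the mean and covariance of $B$. Define

$$Q_\theta=(b_0-\mu_\theta)^T\Sigma_\theta^{-1}(b_0-\mu_\theta),\qquad h_B(\theta)=\mathcal N(b_0;\mu_\theta,\Sigma_\theta),$$

with $Q_\theta=0$ and $h_B=1$ if $B$ is empty. Also define

$$W_m=\det(2\pi\hat\Sigma)^{-1/2}\mathbf 1\{\det\hat\Sigma\ge\epsilon_m\},\qquad \kappa_m(\theta)=E_\theta W_m .$$

Theorem 5.1 shows that, however irregular the tails,

$$h_m(\theta)\sim\kappa_m(\theta)\,e^{-Q_\theta/2}.$$

The observed value of $H$ has disappeared. The factor $\kappa_m$ that takes its place does not involve $s_0$, so it acts as a second prior.

*Remark 2:* Suppose $s=\theta_1+\theta_2\varepsilon$ with $E\varepsilon^2=\infty$, and $\theta$ ranges over a compact set with $\theta_2>0$. Then $\pi_m$ converges to the density proportional to $p(\theta)/\theta_2$, whatever was observed.

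*Remark 3:* The factor $\kappa_m(\theta)$ tends to zero exactly when $H$ is nonempty. Suppose Student $t_\nu$ data are summarized by their sample variance, and the prior on a compact interval gives positive mass to $\nu>4$. Then $\pi_m(\nu\le4)\to0$ for every data set.

If the coordinates of $H$ have jointly nondegenerate power-law tails with indices $\gamma_i(\theta)<2$, Theorem 5.2 shows that $h_m(\theta)$ is of order $m^{-\rho(\theta)}$, where

$$\rho(\theta)=\sum_i\left(\frac1{\gamma_i(\theta)}-\frac12\right). \tag{3}$$

When $\rho$ varies, the second prior eventually overrides even the summaries of finite variance.

## 4 Stochastic Volatility with $\alpha$-Stable Errors

The model in Section 5.4 of Levi and Craiu (2019) is

$$y_i=\sigma_iw_i,\qquad \sigma_i^2=\exp(\theta_2+e^{\theta_3}x_i),\qquad i=1,\dots,n.$$

Here $(x_i)$ is a stationary Gaussian AR(1) process with coefficient $\theta_1$ and unit innovations. The $w_i$ are i.i.d. stable variables, independent of $(x_i)$, with index $\alpha\in[3/2,2]$ and skewness $-1$. We use the parametrization $S_\alpha(1,-1,0)$ of Samorodnitsky and Taqqu (1994). Write $\vartheta=(\theta_1,\theta_2,\theta_3)$, $u=2-\alpha$ and $Y_i=y_i^2$. The summaries are:

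- (C1) the number of $Y_i$ above a fixed positive threshold;
- (C2), (C3) the mean and the standard deviation of the $Y_i$;
- (C4) the sum of the first five autocorrelations of $(Y_i)$;
- (C5)–(C7) the same sum for the indicators that $Y_i$ is below its sample quantile of level $0.1$, $0.5$ and $0.9$.

Let $B$ collect the five bounded summaries. A single large $Y_i$ moves (C2) and (C3) in a fixed ratio, so we replace them by

$$T=\sum_iY_i,\qquad D=T-\sqrt n\,\operatorname{sd}(Y)=\frac{2n}{n-1}\cdot\frac{\sum_{i<l}Y_iY_l}{T+\sqrt n\,\operatorname{sd}(Y)},$$

where sd has divisor $n-1$. Order the values as $Y_{(1)}\ge Y_{(2)}\ge\cdots$. Since $\sum_{i<l}Y_iY_l\le T(T-Y_{(1)})$,

$$0\le D\le\frac{2n}{n-1}(T-Y_{(1)})\le 2nY_{(2)}. \tag{4}$$

One large observation makes $T$ large, but $D$ needs two. Their tail indices are $\alpha/2$ and $\alpha$, an instance of hidden regular variation (Resnick, 2002). Both enter (3), so

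$$h_m(\theta)\asymp m^{1-3/\alpha}\qquad(\alpha<2).$$

The posterior is therefore pushed towards $\alpha=2$. Near that boundary the tail constants vanish, $D$ behaves as if its variance were finite, and $h_m$ is of order $1/(u\sqrt m)$ until $u$ reaches $m^{-1/2}$. Theorems 5.3 and 5.4 show that

$$2-\alpha= m^{-\tau/2}\ \text{ under BSL},\qquad 2-\alpha= N^{-\tau/8}\ \text{ under ABSL},$$

with $\tau$ asymptotically uniform on $(0,1)$. The ABSL cutoff $N^{-1/8}$ is the radius of its neighbourhoods. In both cases $\vartheta$ is asymptotically independent of $\tau$, with density

$$\Pi(\vartheta)\propto \frac{p(\vartheta,2)\,h_G(\vartheta)}{V(\vartheta)},\qquad V(\vartheta)=E\sigma_1^2=\exp\left(\theta_2+\frac{e^{2\theta_3}}{2(1-\theta_1^2)}\right). \tag{5}$$

Here $h_G(\vartheta)$ is the normal density with the mean and covariance of $(B,D)$ under $(\vartheta,2)$, evaluated at the observed $(B,D)$. Thus the limit differs even from the synthetic posterior of the Gaussian model: the observed $T$ is lost, and a penalty on volatility replaces it.

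*Remark 4:* It is customary to tune $m$ so that $\log\hat h_m$ has variance between about 1 and 3 (Doucet et al., 2015; Frazier et al., 2023). The logarithm of a positive stable variable of index $a$ has variance $\frac{\pi^2}{6}(a^{-2}-1)$. The proof of Theorem 5.3(a) then shows that the limit law of $\log(m^{3/\alpha-1}\hat h_m)$ has variance $\frac{\pi^2}{12}(10/\alpha^2-1)$. This lies between 1.23 and 2.84 for all $\alpha\in[3/2,2)$, so the limiting noise level looks well tuned.

## 5 Theoretical Justifications

We begin with notation. Constants $c,C>0$ may change from line to line, and $\succeq$ is the positive semidefinite order. Put $X_j=(1,s_j)$, including $j=0$, and $G_m=m^{-1}\sum_{j=1}^mX_jX_j^T$. Taking Schur complements gives

$$\det G_m=\det\hat\Sigma,\qquad \hat h_m=W_m\exp\{-\tfrac12(X_0^TG_m^{-1}X_0-1)\}. \tag{6}$$

The cutoff gives the deterministic bound $\hat h_m\le W_m\le e^{o(m)}$.

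For measures on $\mathbb R^r\setminus\{0\}$, we write $\Lambda_m\to\Lambda$ if $\int\phi\,d\Lambda_m\to\int\phi\,d\Lambda<\infty$ for every bounded continuous $\phi\ge0$ vanishing near 0. We write $\Xi(\Lambda)=\sum zz^T$, the sum being over a Poisson process with intensity $\Lambda$.

Consider the following assumptions.

- **(A1)** $\Theta$ is compact, $\theta\mapsto P_\theta$ is weakly continuous, and no $P_\theta$ is concentrated on an affine hyperplane.
- **(A2)** $s=(B,H)$ with $H\in\mathbb R^r$. The function $E_\theta|B|^2$ is finite and continuous, and $E_\theta(v^TH)^2=\infty$ for all $\theta$ and all $v\ne0$.
- **(A3)** There are continuous $\gamma_1,\dots,\gamma_r:\Theta\to(0,2)$ such that, with $\Delta_m(\theta)=\operatorname{diag}(m^{-1/\gamma_i(\theta)})$,
$$mP_{\zeta_m}(\Delta_m(\zeta_m)H\in\cdot)\to\Lambda_\theta\quad\text{whenever }\zeta_m\to\theta.$$
No $\Lambda_\theta$ is concentrated on a proper linear subspace.

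When $\Theta$ is a single point, (A2) always holds in suitable coordinates. The first theorem therefore applies pointwise to every nondegenerate law.

**Theorem 5.1 (Loss of the heavy summaries).** *Under (A1) and (A2),*

$$\sup_{\theta}\left|\frac{h_m(\theta)}{\kappa_m(\theta)}-e^{-Q_\theta/2}\right|\to0 .$$

*Hence the total variation distance between $\pi_m$ and the density proportional to $p(\theta)\kappa_m(\theta)e^{-Q_\theta/2}$ tends to zero. Moreover, $\kappa_m(\theta)\to\det(2\pi\Sigma_\theta)^{-1/2}$ if $r=0$, and $\kappa_m(\theta)\to0$ if $r\ge1$.*

**Corollary 5.1.1.** *Assume only (A1), and suppose $\Theta_{\rm fin}=\{\theta:E_\theta|s|^2<\infty\}$ has positive prior mass. Then $\pi_m$ converges in total variation to (1) restricted to $\Theta_{\rm fin}$.*

**Theorem 5.2 (Power-law tails).** *Assume (A1)–(A3) with $r\ge1$. Under $P_\theta$,*

$$m^{\rho(\theta)}\hat h_m\Rightarrow h_B(\theta)\det\{2\pi\,\Xi(\Lambda_\theta)\}^{-1/2}.$$

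*The expectation of the limit is finite, positive and continuous in $\theta$, and $m^{\rho(\theta)}h_m(\theta)$ converges to it uniformly. If the prior has full support, then $\pi_m(O)\to1$ for every open set $O$ containing the minimizers of $\rho$.*

For the volatility model we take $s=(B,D,T)$, with $n\ge3$ fixed, and assume the following.

- **(S1)** $\Theta=\Theta_0\times[3/2,2]$, where $\Theta_0\subset(-1,1)\times\mathbb R^2$ is a compact box with nonempty interior.
- **(S2)** The densities $p$ and $q$ are continuous and positive on $\Theta$.
- **(S3)** $B$ is a bounded measurable function of $\mathbf y$, and no nontrivial affine combination of the coordinates of $s$ vanishes for Lebesgue-almost every $\mathbf y$.

The theory of Levi and Craiu also assumes compactness and (S2). We verify below that their seven summaries satisfy (S3) when $n\ge150$.

To state the constants, let $\lambda$ be the measure on $(0,\infty)$ with $\lambda(t,\infty)=t^{-\alpha/2}$. Let $g(a,b)$ be the value of $D$ at $Y=(a,b,0,\dots,0)$. Define

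$$C_\alpha=\frac2\pi\Gamma(\alpha)\sin\frac{\pi\alpha}2,\qquad F(\gamma,c)=\frac{\sqrt2}{\pi}\,\Gamma(1+1/\gamma)\,\{c\,\Gamma(1-\gamma/2)\}^{-1/\gamma},$$

$$c_T=nC_\alpha E\sigma_1^\alpha,\qquad c_D=C_\alpha^2\,(\lambda\otimes\lambda)\{g>1\}\sum_{i<l}E(\sigma_i\sigma_l)^\alpha .$$

Note that $C_\alpha\asymp u$ on $[3/2,2]$, and $C_\alpha/u\to1$ as $u\to0$.

**Theorem 5.3 (Collapse of BSL).** *Assume (S1)–(S3), and let $s_0$ be arbitrary.*

*(a) For each $\theta$ with $\alpha<2$,*
$$m^{3/\alpha-1}h_m(\theta)\to F(\alpha/2,c_T)\,F(\alpha,c_D)\,h_B(\theta).$$

*(b) Let $\tau=2\log(1/u)/\log m$. The law of $(\vartheta,\tau)$ under $\pi_m$ converges in total variation to $\Pi\otimes\mathcal U(0,1)$, with $\Pi$ as in (5).*

**Theorem 5.4 (Collapse of ABSL).** *Assume (S1)–(S3), let $s_0$ be arbitrary, and start ABSL at any interior point of $\Theta$. Let $\tau^{(N)}=8\log(1/u^{(N)})/\log N$. For every bounded measurable $f$, with mean $\bar f$ under $\Pi\otimes\mathcal U(0,1)$,*

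$$Ef(\vartheta^{(N)},\tau^{(N)})\to\bar f,\qquad \frac1M\sum_{N\le M}f(\vartheta^{(N)},\tau^{(N)})\to\bar f\ \text{ in }L^2 .$$

*In particular, the ABSL estimate of the posterior mean of $\alpha$ converges to 2 in $L^2$.*

The proofs use four lemmas. The first two are general, and the last two concern the volatility model under (S1)–(S3).

**Lemma 5.5.** *Assume (A1), and put $M_R(\theta)=E_\theta[XX^T\min(1,R/|X|^2)]$. Let $s_j\sim P_{\zeta_j}$ be independent. For fixed $R,\eta>0$, uniformly in the $\zeta_j$,*

$$\Pr\Big(G_m\not\succeq m^{-1}\sum_jM_R(\zeta_j)-\eta I\Big)\le Ce^{-cm}.$$

*There is $c_0>0$ such that $\Pr(G_m\not\succeq c_0I)\le Ce^{-cm}$. On $\{G_m\succeq c_0I\}$ we have $W_m\le C(\operatorname{tr}G_m)^{-1/2}\le C$, and the cutoff is inactive for large $m$.*

**Lemma 5.6.** *For each $m$, let $(Z_j,U_j)$, $j\le m$, be independent pairs of random vectors. Suppose that:*

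*(i) $\sum_j\Pr(U_j\in\cdot)\to\Lambda$, and $\lim_{\delta\downarrow0}\limsup_m\sum_jE[|U_j|^2;|U_j|\le\delta]=0$;*

*(ii) uniformly in $j$, $\sqrt m\,U_j\to0$ in probability and $Z_j\Rightarrow Z$, where $E|Z|^2<\infty$;*

*(iii) $\lim_{R\to\infty}\limsup_m\Pr(m^{-1}\sum_j|Z_j|^2\mathbf 1\{|Z_j|>R\}>\eta)=0$ for every $\eta>0$.*

*Then the second moment matrix $\tilde G_m$ of the vectors $(Z_j,\sqrt m\,U_j)$ converges in law to $\operatorname{diag}(EZZ^T,\Xi(\Lambda))$.*

The convergence of the last block is the classical stable limit cited in the Introduction. We include the short argument because we need it for triangular arrays.

**Lemma 5.7.** *Uniformly in $\theta\in\Theta$ and $t\ge1$,*

$$P_\theta(T>t)\le C(ut^{-\alpha/2}+t^{-3}),\qquad P_\theta(D>t)\le C(u^2t^{-\alpha}+t^{-3}).$$

*Also, $P_\theta(T>t)/(c_Tt^{-\alpha/2})\to1$ uniformly as $ut\to\infty$.*

**Lemma 5.8.** *Compute $\hat h_m$ from independent simulations at parameters $(\vartheta_j,2-u_j)\in\Theta$.*

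*(a) Suppose at least $m/3$ of the $u_j$ are at least $u$, and put $\omega=\min\{1,(u\sqrt m)^{-1}\}$. Then $\|\hat h_m\|_{L^2}\le C\omega$. If $\hat h_{m+1}$ uses one more independent simulation at any parameter, then $E|\hat h_{m+1}-\hat h_m|\le\eta_m\omega$. Here $\eta_m\to0$, and neither $C$ nor $\eta_m$ depends on the parameters.*

*(b) Suppose $u=u(m)$ satisfies $u\log m\to0$ and $u\sqrt m\to\infty$. If $\vartheta_j\to\vartheta$ and $u_j/u\to1$ uniformly in $j$, then*

$$u\sqrt m\,E\hat h_m\to\psi(\vartheta):=\frac{\sqrt2}{\pi^{3/2}\,n}\cdot\frac{h_G(\vartheta)}{V(\vartheta)} .$$

### 5.1 Proofs of theorems

**Proof of Lemma 5.5.** The matrix $G_m$ dominates the average of $X_jX_j^T\min(1,R/|X_j|^2)$. These matrices have entries bounded by $R$, so Hoeffding's inequality gives the first claim. The matrix $M_1(\theta)$ is continuous and positive definite, so $M_1(\theta)\succeq2c_0I$ on $\Theta$ for some $c_0>0$. Finally, $G_m\succeq c_0I$ implies $\det G_m\ge c_0^d\operatorname{tr}(G_m)/(d+1)$. ∎

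**Proof of Theorem 5.1.** By compactness, it suffices to prove that $h_m(\zeta_m)/\kappa_m(\zeta_m)\to e^{-Q_\theta/2}$ whenever $\zeta_m\to\theta$. Let the simulations have law $P_{\zeta_m}$, and abbreviate $\kappa_m=\kappa_m(\zeta_m)$ and $M_R=M_R(\theta)$.

Let $\widetilde\Pr$ be the probability with density $W_m/\kappa_m$. By (6),

$$h_m/\kappa_m=\tilde E\exp\{-\tfrac12(X_0^TG_m^{-1}X_0-1)\}.$$

The integrand is at most 1. It is therefore enough to show that $X_0^TG_m^{-1}X_0\to1+Q_\theta$ in $\widetilde\Pr$-probability.

*Step 1: a variational formula.* Put $M(a)=E_\theta(a^TX)^2$, which is finite exactly when the $H$-coordinates of $a$ vanish. Then

$$1+Q_\theta=\max_a\{2a^TX_0-M(a)\}.$$

Let $a_*$ attain the maximum.

Similarly, $X_0^TM_R^{-1}X_0=\max_a\{2a^TX_0-a^TM_Ra\}$, and this decreases to a limit $L$ as $R\to\infty$. The maximizers $M_R^{-1}X_0$ are bounded for $R\ge1$, so they have a limit point $a$ as $R\to\infty$. Monotonicity gives $L\le2a^TX_0-a^TM_Ra$ for every $R$. Letting $R\to\infty$ yields

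$$\lim_{R\to\infty}X_0^TM_R^{-1}X_0\le1+Q_\theta. \tag{7}$$

*Step 2: the change of measure is subexponential.* Given $\delta>0$, choose a ball whose boundary is $P_\theta$-null and whose $P_\theta$-mass exceeds $e^{-\delta}$. Take it so large that $P_\theta$ restricted to it is not concentrated on a hyperplane.

Conditionally on all simulations falling in this ball, $G_m$ converges in probability to a positive definite matrix. Hence $\kappa_m\ge ce^{-\delta m}$ for large $m$. Since $\delta$ is arbitrary,

$$\kappa_m\ge e^{-o(m)},\qquad W_m/\kappa_m\le e^{o(m)}. \tag{8}$$

Exponentially unlikely events therefore remain negligible under $\widetilde\Pr$. By Lemma 5.5 and the convergence $M_R(\zeta_m)\to M_R$, we have $\widetilde\Pr(G_m\succeq M_R-\eta I)\to1$ for all $R$ and $\eta$. Together with (7), this shows that for every $\eta>0$, with $\widetilde\Pr$-probability tending to one,

$$X_0^TG_m^{-1}X_0\le1+Q_\theta+\eta,\qquad a_*^TG_ma_*\ge M(a_*)-\eta. \tag{9}$$

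*Step 3: leaving one simulation out.* Let $G'=m^{-1}\sum_{j<m}X_jX_j^T$ and $\mathcal G=\{G'\succeq c_0I/2\}$. Put $W'=(2\pi)^{-d/2}\det(G')^{-1/2}\mathbf 1_{\mathcal G}$. On $\mathcal G$, for large $m$,

$$W_m=W'\,(1+X_m^TG'^{-1}X_m/m)^{-1/2}.$$

The vectors $X_m$ are tight and independent of $G'$, so $\kappa_m\ge(1-o(1))EW'$. The same identity gives

$$E[W_m(a_*^TX_m)^2]\le E(a_*^TX_m)^2\,\{EW'+e^{o(m)}\Pr(\mathcal G^c)\}.$$

By (A1) and (A2), $|B|^2$ is uniformly integrable, so $E(a_*^TX_m)^2\to M(a_*)$. By Lemma 5.5 and (8), the expression in braces is at most $(1+o(1))\kappa_m$. The simulations are exchangeable under $\widetilde\Pr$, so

$$\tilde E[a_*^TG_ma_*]\le M(a_*)+o(1).$$

The variable $a_*^TG_ma_*$ is nonnegative, so this bound and (9) force it to converge to $M(a_*)$ in $\widetilde\Pr$-probability. Hence

$$X_0^TG_m^{-1}X_0\ge2a_*^TX_0-a_*^TG_ma_*\to1+Q_\theta ,$$

which matches the upper bound in (9).

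The statement about $\pi_m$ follows because $Q_\theta$ is continuous, hence bounded. For fixed $\theta$, the law of large numbers gives $\hat\Sigma\to\Sigma_\theta$ if $r=0$, and $\operatorname{tr}G_m\to\infty$ if $r\ge1$. The limits of $\kappa_m$ then follow from Lemma 5.5 and bounded convergence. ∎

**Proof of Corollary 5.1.1.** Apply Theorem 5.1 at each single $\theta$. It shows that $h_m$ converges to the Gaussian density in (1) on $\Theta_{\rm fin}$ and to zero elsewhere. Lemma 5.5 gives $\sup_{m,\theta}h_m(\theta)<\infty$, so dominated convergence applies. ∎

**Proof of Lemma 5.6.** For a positive semidefinite matrix $\Psi$, conditions (i) and (ii) give

$$E\exp\Big(-\sum_jU_j^T\Psi U_j\Big)=\prod_j\big(1-E[1-e^{-U_j^T\Psi U_j}]\big)\to\exp\Big(-\int(1-e^{-z^T\Psi z})\,\Lambda(dz)\Big).$$

Condition (i) also implies $\int\min(1,|z|^2)\,d\Lambda<\infty$. So $\Xi(\Lambda)$ is finite, and $\sum_jU_jU_j^T\Rightarrow\Xi(\Lambda)$.

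Next, $m^{-1}\sum_jZ_jZ_j^T\to EZZ^T$ in probability. To see this, multiply each term by $\min(1,R^2/|Z_j|^2)$, apply Chebyshev's inequality, and remove the truncation using (iii).

For the off-diagonal block, let $\mathcal J=\{j:\sqrt m|U_j|>\delta\}$. By (ii), $|\mathcal J|/m\to0$ in probability. The Cauchy–Schwarz inequality bounds the norm of $m^{-1/2}\sum_jU_jZ_j^T$ by

$$\frac\delta m\sum_j|Z_j|+\Big(\sum_j|U_j|^2\Big)^{1/2}\Big(\frac{R^2|\mathcal J|}m+\frac1m\sum_j|Z_j|^2\mathbf 1\{|Z_j|>R\}\Big)^{1/2}.$$

Let $m\to\infty$, then $R\to\infty$, then $\delta\to0$. ∎

**Proof of Theorem 5.2.** *Step 1: $\Xi(\Lambda_\theta)$ is nonsingular.* Since $\Delta_{km}=\Delta_k\Delta_m$, assumption (A3) gives $\Lambda_\theta=k\,\Lambda_\theta\circ\Delta_k^{-1}$ for every integer $k\ge1$. Thus, for $v\neq0$,

$$\Lambda_\theta(v^Tz\ne0)\ge k\inf_{|w|=1}\Lambda_\theta(w^Tz\ne0).$$

The infimum is attained, by lower semicontinuity, so it is positive. Hence the complement of every proper subspace has infinite mass. Split the Poisson process into $r$ independent processes of intensity $\Lambda_\theta/r$. Almost surely, each enlarges the span of its predecessors until that span is $\mathbb R^r$.

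*Step 2: convergence in law.* Let $\zeta_m\to\theta$, and take $Z_j=(1,B_j)$ and $U_j=\Delta_m(\zeta_m)H_j$. By (A3) and compactness, $mP_\zeta(|H^{(i)}|>m^{1/\gamma_i(\zeta)})$ is bounded in $(m,\zeta)$ for each coordinate $H^{(i)}$. Hence $P_\zeta(|H^{(i)}|>t)\le Ct^{-\gamma_i(\zeta)}$, and

$$mE[|U_1|^2;|U_1|\le\delta]\le C\sum_i\delta^{2-\gamma_i(\zeta_m)}.$$

This gives condition (i) of Lemma 5.6. Conditions (ii) and (iii) follow from weak continuity, $\sqrt m\,\Delta_m\to0$ and the uniform integrability of $|B|^2$.

The rescaled observation tends to $(1,b_0,0)$, and $\det\tilde G_m=m^{-2\rho(\zeta_m)}\det G_m$. By (6) and the continuous mapping theorem, $m^{\rho(\zeta_m)}\hat h_m$ has the stated limit law.

*Step 3: uniform integrability.* By Steps 1 and 2 and compactness, there are $c$ and $m_0$ such that $P_\zeta(\tilde G_l\succeq cI)\ge1/2$ for all $\zeta$ and all $l\ge m_0$.

For $1\le k\le m/m_0$, take $k$ disjoint blocks of $l=\lfloor m/k\rfloor$ simulations. For each block, $\tilde G_m\succeq A\tilde G_lA$, where $A$ is diagonal with entries $(l/m)^{1/2}$ and $(l/m)^{1/\gamma_i}$. These entries are at least $(2k)^{-C}$. The blocks are independent, so

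$$P_\zeta\big(m^{\rho(\zeta)}\hat h_m>Ck^C\big)\le2^{-k},\qquad 1\le k\le m/m_0 .$$

Since also $m^{\rho(\zeta)}\hat h_m\le e^{o(m)}$, the second moments are uniformly bounded.

The expectations therefore converge along every sequence $\zeta_m\to\theta$. This implies that the limit is continuous and the convergence is uniform.

Finally, $\rho\ge\min\rho+2\eta$ outside $O$ for some $\eta>0$, while $\{\rho<\min\rho+\eta\}$ has positive prior mass. Hence $\pi_m(O^c)\le Cm^{-\eta}$. ∎

We record one computation for later use. In dimension one, if $\Lambda$ lives on $(0,\infty)$ with $\Lambda(z,\infty)=cz^{-\gamma}$, then $Ee^{-t\Xi}=\exp\{-c\,\Gamma(1-\gamma/2)t^{\gamma/2}\}$. The identity $\xi^{-1/2}=2\pi^{-1/2}\int_0^\infty e^{-z^2\xi}dz$ gives

$$E(2\pi\Xi)^{-1/2}=F(\gamma,c). \tag{10}$$

**Verification of (A1) and (S3) for the volatility model.** The laws of $(\log\sigma_i)_i$ and $(w_i)_i$ are continuous in total variation, by Scheffé's lemma. Also, $\mathbf y$ has a positive density. So (S1) and (S3) imply (A1).

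Now suppose an affine combination of (C1)–(C7) vanishes almost everywhere, and let $n\ge150$.

Along almost every ray $t\mapsto t\mathbf y$, (C4)–(C7) are constant, (C1) increases from 0 to $n$, and (C2) and (C3) are proportional to $t^2$. The ratio of (C2) to (C3) varies between rays, so the first three coefficients vanish. On an open set where the ranks of the $Y_i$ are fixed, (C5)–(C7) are constant while (C4) is a nonconstant rational function. So the fourth coefficient vanishes.

Each remaining summary is computed from the indicators of the $k$ smallest values, for three distinct $k\in[11,n-11]$. Place rank $k$ at the centre of eleven consecutive positions otherwise occupied by lower ranks. Place rank $k+1$ at the centre of eleven other positions otherwise occupied by higher ranks. Exchanging these two ranks lowers the summed numerators of the five autocorrelations by 10. It changes neither their denominator nor the other two summaries. So the remaining coefficients vanish, and (S3) holds. ∎

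**Proof of Lemma 5.7.** For $\alpha<2$, the variable $w_i$ has mean zero and Lévy density $\alpha C_\alpha|z|^{-1-\alpha}$ on $z<0$ (Samorodnitsky and Taqqu, 1994, Chapter 1). It therefore equals a variable $w_i'$ minus an independent sum of Poisson$(C_\alpha)$ many jumps $\xi$, where $\Pr(\xi>z)=z^{-\alpha}$ for $z\ge1$.

The mean of $w_i'$ is $\alpha C_\alpha/(\alpha-1)$, and its cumulant of order $k\ge2$ has modulus $\alpha C_\alpha/(k-\alpha)$. So each moment of $w_i'$ is bounded uniformly in $\alpha$. For $\alpha=2$, put $w_i'=w_i$. Each moment of $\bar\sigma=\max_i\sigma_i$ is also bounded on $\Theta$.

Let $J$ be the total number of jumps. Let $L_1\ge L_2$ be the two largest of the scaled jumps $\sigma_i\xi$, set to zero when absent. Put $\mathcal R=|(\sigma_iw_i')_i|+JL_2$. The triangle inequality and (4) give

$$|\sqrt T-L_1|\le\mathcal R,\qquad D\le2n\mathcal R^2. \tag{11}$$

Given $\sigma$ and $J=k\ge2$, we have $\Pr(JL_2>z)\le k^2(k\bar\sigma/z)^{2\alpha}$. Since $E[J^6;J\ge2]\le Cu^2$, Markov's inequality for the first term of $\mathcal R$ yields

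$$\Pr(\mathcal R>z)\le C(u^2z^{-2\alpha}+z^{-6}). \tag{12}$$

Moreover,

$$\Pr(L_1>z)=1-E\exp\Big(-C_\alpha\sum_i\min\{1,(\sigma_i/z)^\alpha\}\Big).$$

This is at most $c_Tz^{-\alpha}$, and it equals $(1+o(1))c_Tz^{-\alpha}$ uniformly as $z\to\infty$. The two upper bounds now follow from (11) and (12).

For fixed $\eta>0$, (12) at $z=\eta\sqrt t$ is $o(ut^{-\alpha/2})$ as $ut\to\infty$. Comparing $\{T>t\}$ with $\{L_1>(1\pm\eta)\sqrt t\}$ and letting $\eta\to0$ proves the last claim. ∎

**Proof of Lemma 5.8.** (a) The event $\{G_m\not\succeq c_0I\}$ contributes at most $Ce^{-cm}\le C\omega$ to the $L^2$ norm. On its complement, Lemma 5.5 gives

$$\hat h_m\le C\sqrt m/T^*,\qquad T^*=\max(\sqrt m,T_1,\dots,T_m).$$

By Lemma 5.7, there is $t_0\ge1$ such that $\Pr(T_j>t)\ge cu/t$ whenever $u_j\ge u$ and $ut\ge t_0$. If $u\sqrt m<t_0$, the bound $\hat h_m\le C$ suffices. Otherwise $\Pr(T^*<t)\le e^{-cmu/t}$ for all $t>0$, since the left side is zero for $t\le\sqrt m$. Thus $mu/T^*$ has a uniformly exponential tail, which gives the $L^2$ bound. The same argument bounds $\hat h_{m+1}$.

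On the event $\{G_m\succeq c_0I,\ |X_{m+1}|^2\le\sqrt m\}$,

$$\tfrac m{m+1}G_m\preceq G_{m+1}\preceq(1+Cm^{-1/2})G_m,\qquad X_0^TG_m^{-1}X_0\le C.$$

By (6), $\hat h_{m+1}/\hat h_m=1+O(m^{-1/2})$ on this event. Its complement has uniformly vanishing probability, by tightness. The Cauchy–Schwarz inequality and the $L^2$ bounds complete (a).

(b) We apply Lemma 5.6 with $Z_j=(1,B_j,D_j)$ and $U_j=T_j/(mu)$. Condition (ii) follows from (A1) and $u\sqrt m\to\infty$, with $Z$ distributed under $(\vartheta,2)$.

Note that $t^{u_j}\to1$ uniformly for $1\le t\le m$, and that $mu^2\to\infty$. Lemma 5.7 therefore gives $\sum_j\Pr(U_j>z)\to nV(\vartheta)/z$ for every $z>0$. It also gives

$$\sum_jE[U_j^2;U_j\le\delta]\le\frac C{mu^2}\Big(1+\int_1^{\delta mu}(u+t^{-2})\,dt\Big)\le C\delta+o(1).$$

So condition (i) holds. For condition (iii), the same lemma gives

$$\Pr(\max_jD_j>m)\to0,\qquad E[D_j^2;R<D_j\le m]\le C(R^{-1}+u^2\log m).$$

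Since $B$ is bounded, Markov's inequality yields (iii).

As in Step 2 of the proof of Theorem 5.2, it follows that $u\sqrt m\,\hat h_m\Rightarrow h_G(\vartheta)(2\pi\Xi)^{-1/2}$, where $\Lambda(z,\infty)=nV(\vartheta)/z$. Part (a) supplies uniform integrability. By (10), the expectations converge to $h_G(\vartheta)F(1,nV(\vartheta))=\psi(\vartheta)$. ∎

**Proof of Theorem 5.3.** (a) Fix $\theta$ with $\alpha<2$. Lemma 5.7 gives $\Pr(T>t)\sim c_Tt^{-\alpha/2}$.

Given $\sigma$, the $Y_i$ are independent. The tail formula $\Pr(|w_i|>z)\sim C_\alpha z^{-\alpha}$ (Samorodnitsky and Taqqu, 1994, Property 1.2.15) yields

$$t^{\alpha/2}\Pr(Y_i>t\mid\sigma)\to C_\alpha\sigma_i^\alpha,\qquad \Pr(Y_i>t\mid\sigma)\le C\sigma_i^\alpha t^{-\alpha/2}. \tag{13}$$

In particular, $\Pr(Y_{(3)}>\eta t)=o(t^{-\alpha})$ for each $\eta>0$. By (4), $g(a,b)\le4\min(a,b)$. Hence

$$\Pr\{g(Y_{(1)},Y_{(2)})>t\}=\sum_{i<l}\Pr\{g(Y_i,Y_l)>t\}+o(t^{-\alpha}).$$

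The function $g$ is continuous and homogeneous of degree one. So $\{g>1\}$ is a nonempty open subset of $(1/4,\infty)^2$ with Lebesgue-null boundary. By (13) and dominated convergence over $\sigma$, the sum is asymptotic to $c_Dt^{-\alpha}$, and $0<c_D<\infty$.

Since $D$ is a symmetric Lipschitz function of $Y$, we have $|D-g(Y_{(1)},Y_{(2)})|\le CY_{(3)}$. Therefore $\Pr(D>t)\sim c_Dt^{-\alpha}$.

By (4) and (13), for each $\eta>0$,

$$m\Pr(T>\eta m^{2/\alpha},\,D>\eta m^{1/\alpha})\le Cm\cdot m^{-1}\cdot m^{-1/2}\to0 .$$

So (A3) holds at the single point $\theta$ for $H=(D,T)$, with indices $(\alpha,\alpha/2)$ and with $\Lambda_\theta$ carried by the two axes. Assumption (A2) holds there because $ET=\infty$, $ED<\infty$ and $ED^2=\infty$. The matrix $\Xi(\Lambda_\theta)$ is diagonal, with independent positive stable entries of indices $\alpha/2$ and $\alpha/4$. Theorem 5.2 and (10) give (a).

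(b) Substitute $u=m^{-\tau/2}$. The density of $(\vartheta,\tau)$ on $\Theta_0\times(0,\infty)$ is proportional to

$$p(\vartheta,2-u)\,u\sqrt m\,h_m(\vartheta,2-u)\,\mathbf 1\{u\le1/2\}.$$

By Lemma 5.8(a), this is at most $C\min(1,m^{(1-\tau)/2})$. It therefore tends to zero for $\tau>1$, and it is dominated by the integrable function $C\min(1,2^{(1-\tau)/2})$. For $0<\tau<1$, Lemma 5.8(b) shows that it tends to $p(\vartheta,2)\psi(\vartheta)$. Dominated convergence completes the proof. ∎

**Proof of Theorem 5.4.** Put $\delta_N=N^{-1/8}$, so that $N\delta_N^4\sim K$. Define

$$\mathcal I_N=\int p\,\hat h^{(N)}d\theta,\qquad \hat\pi_N=p\,\hat h^{(N)}/\mathcal I_N .$$

We first find the limit of the moving target $\hat\pi_N$, and then show that the chain follows it.

*Step 1: the neighbourhoods.* Let $\mathcal A_N$ be the event that, for every $\theta=(\vartheta,2-u)\in\Theta$:

- all $K$ neighbours of $\theta$ lie within distance $C_1\delta_N$;
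- at least half of them have $u_j\ge c_1(u+\delta_N)$.

We claim that $\Pr(\mathcal A_N^c)\le Ce^{-c\sqrt N}$ for suitable constants.

Fix $\beta\in(0,1]$, and cut $\Theta$ into congruent cells with side lengths between $\beta\delta_N/2$ and $\beta\delta_N$. By Chernoff's bound, outside an event of the stated probability every cell holds between $c_2\beta^4K$ and $C_2\beta^4K$ points. The constants $c_2,C_2$ do not depend on $\beta$.

The ball of radius $C_1\delta_N$ about $\theta$ contains at least $c(C_1-2)^4\beta^{-4}$ cells. So it contains $K$ points for a large $C_1$ that does not depend on $\beta$. At most $C\beta^{-3}$ cells meet both this ball and the layer $\{u<\beta\delta_N/2\}$. These hold at most $K/2$ points if $\beta$ is small. Half of the neighbours then have $u_j\ge\max(\beta\delta_N/2,\,u-C_1\delta_N)$, which proves the claim.

*Step 2: the moving target.* Condition on all the $\zeta_j$. By the Borel–Cantelli lemma, we may assume that $\mathcal A_N$ holds for all large $N$. With $u=N^{-\tau/8}$, let

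$$\phi_N(\vartheta,\tau)=p(\vartheta,2-u)\,u\sqrt K\,\hat h^{(N)}(\vartheta,2-u)\,\mathbf 1\{u\le1/2\}.$$

Lemma 5.8(a) gives $\|\phi_N(\vartheta,\tau)\|_{L^2}\le C\min(1,N^{(1-\tau)/8})$. For $0<\tau<1$ we have $\delta_N=o(u)$, so Lemma 5.8(b) gives $E\phi_N\to p(\vartheta,2)\psi(\vartheta)$.

If $\vartheta\ne\vartheta'$, then $\phi_N(\vartheta,\tau)$ and $\phi_N(\vartheta',\tau')$ eventually use disjoint sets of simulations, so they are eventually independent. Apply dominated convergence to the mean and the variance of $\int f\phi_N$, and then remove the conditioning. In probability,

$$\int f\phi_N\to\int_{\Theta_0}\int_0^1f(\vartheta,\tau)\,p(\vartheta,2)\psi(\vartheta)\,d\tau\,d\vartheta .$$

Since $\mathcal I_N=\frac{\log N}{8\sqrt K}\int\phi_N$, we obtain, in probability,

$$E_{\hat\pi_N}f(\vartheta,\tau)\to\bar f,\qquad \frac{N^{1/4}\,\mathcal I_N}{\log N}\to c_*>0. \tag{14}$$

*Step 3: the target moves slowly.* Let $\ell=\lceil N^{1/3}\rceil$ and

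$$\mathcal V_N=\sum_{N-\ell<t\le N}\int p\,|\hat h^{(t)}-\hat h^{(t-1)}|\,d\theta .$$

Fix $\theta$. Its neighbour set can change at time $t$ in two ways. The new point may enter it, which has probability at most $t^{-1/2}$ by exchangeability. Or $\lfloor\sqrt t\rfloor$ may increase, which happens at most once in the window. For large $N$, the expected number of changes is therefore at most 2.

At a change, the old and new sets each consist of their intersection and at most one further point. On $\mathcal A=\bigcap_{N-\ell\le t\le N}\mathcal A_t$, apply Lemma 5.8(a) to this intersection, conditionally on the $\zeta_j$. This gives

$$E[\mathcal V_N;\mathcal A]\le o(1)\int_\Theta\frac{d\theta}{(u+\delta_N)\sqrt K}=o(N^{-1/4}\log N).$$

By Step 1 and (14), $\mathcal V_N/\mathcal I_N\to0$ in probability. In particular, $\mathcal I_t\ge\mathcal I_N/2$ throughout the window, with probability tending to one.

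*Step 4: the chain follows the target.* The neighbour set of $\theta$ is determined by its position relative to the $O(N^2)$ bisecting hyperplanes of the $\zeta_j$. In $\mathbb R^4$ this allows $O(N^8)$ sets. By Lemma 5.5 and a union bound, $\sup_\theta\hat h^{(t)}(\theta)\le C$ throughout the window, with probability tending to one.

Given the whole history, the chain is Markov, and its kernel $\mathsf P_t$ leaves $\hat\pi_t$ invariant. On the preceding events, the acceptance probability gives the usual minorization for independence samplers (Mengersen and Tweedie, 1996):

$$\mathsf P_t(\theta,\cdot)\ge\frac{\mathcal I_t}{\sup(p\,\hat h^{(t)}/q)}\,\hat\pi_t\ge c\,\mathcal I_N\,\hat\pi_t .$$

By (14), $c\,\mathcal I_N\ge N^{-1/4}$ with probability tending to one. Also,

$$\|\hat\pi_t-\hat\pi_{t-1}\|_{TV}\le\mathcal I_t^{-1}\int p\,|\hat h^{(t)}-\hat h^{(t-1)}|\,d\theta.$$

Telescoping, as in the perturbation bounds of Mitrophanov (2005), gives

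$$\sup_\theta\|\mathsf P_{N-\ell+1}\cdots\mathsf P_N(\theta,\cdot)-\hat\pi_N\|_{TV}\le(1-N^{-1/4})^\ell+2\mathcal V_N/\mathcal I_N .$$

The right side tends to zero in probability.

Write $f_N=f(\vartheta^{(N)},\tau^{(N)})-\bar f$. By (14), the conditional expectation of $f_N$, given the whole history and the chain up to time $N-\ell$, tends to zero in $L^1$. Hence $Ef_N\to0$ and $\sup_{t\le N-\ell}|Ef_tf_N|\to0$. Only $O(M^{4/3})$ pairs $t\le N\le M$ are not covered by this bound, so $E(M^{-1}\sum_{N\le M}f_N)^2\to0$.

Finally, the limit law of $\tau^{(N)}$ has no atom at zero. So $\alpha^{(N)}\to2$ in probability and, being bounded, in $L^2$. The same then holds for its running average. ∎

## 6 Conclusion

When a summary has infinite variance, more simulation does not refine the synthetic posterior. It erases the observed value of that summary and introduces a preference for light tails that does not depend on the data. In the $\alpha$-stable volatility model, this leads both BSL and ABSL to the Gaussian boundary for every data set. For ABSL, running the chain longer is enough to produce the effect.

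The results are asymptotic, and the collapse is slow. The median of $2-\alpha$ is $m^{-1/4+o(1)}$ for BSL and $N^{-1/16+o(1)}$ for ABSL. They therefore do not show that the estimates reported by Levi and Craiu are inaccurate. They show that there is no nondegenerate posterior for $\alpha$ that a longer run would approach. Unbounded parameter spaces and adaptive proposals are not covered.

Replacing (C2) and (C3) by $\log(1+\cdot)$ of their values restores all moments, and Corollary 5.1.1 then gives convergence to the intended posterior (1). Such transformations are usually recommended for making the summaries closer to normal. Here they also determine whether the observed values of those summaries affect the limiting likelihood at all.

## References

An, Z., Nott, D. J. and Drovandi, C. (2020). Robust Bayesian synthetic likelihood via a semi-parametric approach. *Statistics and Computing* 30, 543–557.

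Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics* 37, 697–725.

Davis, R. and Resnick, S. (1986). Limit theory for the sample covariance and correlation functions of moving averages. *Annals of Statistics* 14, 533–558.

Doucet, A., Pitt, M. K., Deligiannidis, G. and Kohn, R. (2015). Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. *Biometrika* 102, 295–313.

Frazier, D. T., Nott, D. J., Drovandi, C. and Kohn, R. (2023). Bayesian inference using synthetic likelihood: asymptotics and adjustments. *Journal of the American Statistical Association* 118, 2821–2832. arXiv:1902.04827.

Levi, E. and Craiu, R. V. (2019). Finding our way in the dark: approximate MCMC for approximate Bayesian methods. arXiv:1905.06680. Published in *Bayesian Analysis* 17 (2022), 193–221. Section numbers refer to the preprint.

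Meerschaert, M. M. and Scheffler, H.-P. (1999). Sample covariance matrix for random vectors with heavy tails. *Journal of Theoretical Probability* 12, 821–838.

Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Annals of Statistics* 24, 101–121.

Mitrophanov, A. Yu. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability* 42, 1003–1014.

Price, L. F., Drovandi, C. C., Lee, A. and Nott, D. J. (2018). Bayesian synthetic likelihood. *Journal of Computational and Graphical Statistics* 27, 1–11.

Priddle, J. W. and Drovandi, C. (2020). Transformations in semi-parametric Bayesian synthetic likelihood. arXiv:2007.01485.

Resnick, S. (2002). Hidden regular variation, second order regular variation and asymptotic independence. *Extremes* 5, 303–336.

Samorodnitsky, G. and Taqqu, M. S. (1994). *Stable Non-Gaussian Random Processes*. Chapman & Hall.

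Wood, S. N. (2010). Statistical inference for noisy nonlinear ecological dynamic systems. *Nature* 466, 1102–1104.
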